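# Hellinger–Kantorovich Gradient Flows: One Linear Step Determines the Decay for Every Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hellinger–Kantorovich (HK) gradient flows of the power entropies, including KL and $\chi^2$, for an arbitrary smooth positive target on $\mathbb R^d$. We show that the effect of transport on the speed of convergence is that of one linear smoothing of the initial datum: a heat step for KL, and a resolvent step for the powers $p>1$. For data below the target, the total variation distance to equilibrium is comparable, from above and below and at all times, to that of the explicit pure Hellinger flow started from the smoothed datum. The constants depend only on $p$. We deduce the exact exponent of entropy decay for these data and, for all data with bounded density ratio, a necessary and sufficient condition for exponential convergence. These results require no functional inequality, curvature bound or moment assumption.

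**MSC (2020).** Primary: 49Q22. Secondary: 35B40, 35K57, 35K65.

## 1 Introduction

Following Otto (2001), one describes a dissipative equation by an energy and a geometry. In the HK geometry (Kondratyev et al., 2016; Chizat et al., 2018; Liero et al., 2018), one energy drives two mechanisms: transport and birth–death. For a target probability measure $\pi=e^{-V}dx$ and $p>0$, consider the energy

$$D_p(\mu)=\int\varphi_p(r)\,d\pi,\qquad r=\frac{d\mu}{d\pi},\qquad \varphi_p(r)=\frac{r^p-pr+p-1}{p(p-1)},$$

with $\varphi_1(r)=r\log r-r+1$. The cases $p=1$ and $p=2$ are the KL and $\chi^2$ divergences. The gradient-flow equation is

$$\dot\mu=\alpha\operatorname{div}\big(\mu\nabla\varphi_p'(r)\big)-\beta\mu\,\varphi_p'(r),\qquad \alpha,\beta>0.\tag{HK}$$

**Birth from zero.** The pure Hellinger flow, $\alpha=0$, is an explicitly solvable ODE at each point. For $p\ge1$ it never fills an empty region. Mielke and Zhu (2025) showed that nearly empty regions obstruct a global Łojasiewicz inequality exactly when $p>\frac12$. For KL they nevertheless obtained exponential convergence of (HK) under a logarithmic Sobolev inequality, using a shape–mass decomposition. They also noted that shape and mass are coupled when $p\ne1$.

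**The role of transport.** A logarithmic Sobolev inequality makes transport strong enough to equilibrate the shape by itself. Yet transport only has to seed the empty regions, since birth can do the rest. This suggests the following question.

> For an arbitrary target, can the contribution of transport to the speed of convergence be replaced by a single linear operation on the initial datum?

**Overview of the main results.** The answer is yes. Let $L=\Delta-\nabla V\cdot\nabla$ and define

$$g=\begin{cases}e^{(\alpha/\beta)L}r_0,&0<p\le1,\\[2pt] (1-\sigma L)^{-1}r_0,\quad \sigma=\dfrac{(p-1)\alpha}{p\beta},&p>1.\end{cases}\tag{1.1}$$

Let $\nu(t)$ be the pure Hellinger flow started from $g\pi$. Theorem 3.1 states that, whenever $0\ne\mu_0\le\pi$,

$$c_p\|\nu(t)-\pi\|\le\|\mu(t)-\pi\|\le C_p\|\nu(t)-\pi\|\qquad\text{for all }t\ge0,$$

in total variation. The constants do not depend on $d$, $\pi$, $\mu_0$, $\alpha$ or $\beta$. For KL they are $\frac12$ and $e$. An exact scaling reduces every bounded $r_0$ to this case.

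If also $\mu_0\neq\pi$, the entropy decays with exact exponent $\beta\min\{2,\kappa\}$ (Theorem 4.1). Here $\kappa$ is the integrability exponent of $\log(1/g)$ for $p=1$ and of $g^{1-p}$ for $p\ne1$. For KL, this exponent does not depend on $\alpha>0$. Table 1 lists some consequences. They show that the threshold for unconditional exponential convergence is $p=1$, although the threshold for the Łojasiewicz inequality is $p=\frac12$.

| | $0<p<1$ | $p=1$ | $p>1$ |
|---|---|---|---|
| Exponential decay from compact support requires | nothing | a moment of positive order | an exponential moment |
| Total variation error, Cauchy target | $\asymp e^{-\beta t}$ | $\asymp e^{-\beta t/2}$ | $\asymp 1/t$ |
| Time to fill a Gaussian mode at distance $2a$ | $O(1)$ | $\frac2\beta\log a+O(1)$ | $\frac{p-1}{2\beta}a^2+O(a)$ |

*Table 1. See Section 4.2. The moment conditions are necessary for every target, and sufficient under mild bounds on $\nabla V$.*

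**Other related works.** Kondratyev and Vorotnikov (2020) proved exponential decay for general entropies on bounded domains. Lu et al. (2019) and Lu et al. (2023) obtained target-independent rates for birth–death dynamics from lower bounds on the density ratio. Domingo-Enrich and Pooladian (2023) identified the exponent $2$ for the pure spherical Hellinger flow of KL. Liero et al. (2025) treat Gaussians, and Crucinio and Pathiraja (2026) treat a class of strongly log-concave targets. Crucinio and Pathiraja (2025) study splitting schemes. For KL, our $\nu(t)$ is one splitting step whose transport time stays fixed as $t\to\infty$. Duan et al. (2026) prove that the KL minimizing-movement scheme with fixed step converges geometrically for every positive target. By Corollary 4.4, this fails in continuous time. To our knowledge, neither a two-sided estimate nor a necessary and sufficient condition was available for general targets.

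For $p>1$, (HK) is a degenerate Fisher–KPP equation. Its travelling waves in one dimension with constant coefficients were studied by Kamin and Rosenau (2004) and Díaz and Kamin (2012). Identity (3.6) below is a counterpart of the weighted conservation law used in that setting. We also use the substitution of Gurtin and MacCamy (1977), the monotonicity of Bénilan and Crandall (1981), and the potential method of Pierre (1982) and Bonforte and Vázquez (2015). The main new ingredients are Propositions 3.2 and 3.3.

**Organization of the paper.** Section 2 collects preliminaries, Section 3 proves the two-sided estimate, and Section 4 derives the decay exponents. Appendix A contains the remaining proofs.

**Notation.** Throughout, $V\in C^\infty(\mathbb R^d)$ and $\pi(\mathbb R^d)=1$. Integrals without a specified measure, and the spaces $L^q$ and $H^1$, refer to $\pi$. We write $\|\mu-\pi\|=\int|r-1|$. The mass is $z=\int r$ and the shape is $\rho=\mu/z$. In Sections 2 and 3, generic constants and those implicit in $\asymp$ depend only on $p$.

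## 2 Preliminaries

### 2.1 Solutions and the pure Hellinger flow

Replacing $(t,\alpha)$ by $(\beta t,\alpha/\beta)$, **we set $\beta=1$ from now on**. With $m=p-1$, equation (HK) becomes

$$\dot r=\frac\alpha pLr^p+f(r),\qquad f(r)=\frac{r-r^p}{m},\tag{2.1}$$

where $f(r)=-r\log r$ if $p=1$. The function $f$ is concave and vanishes at $0$ and $1$.

**Definition 2.1 (Solution).** A solution is a bounded nonnegative function $r\in C([0,\infty);L^2)$ with $r^p\in L^2_{\rm loc}([0,\infty);H^1)$ that satisfies (2.1) in $L^2_{\rm loc}([0,\infty);(H^1)^*)$.

For $p\ge1$, solutions exist and are unique (Lemma A.1). For $p<1$, our statements apply to every solution. We always assume $r_0\ne0$.

The operators $P_s=e^{sL}$ and $(1-\sigma L)^{-1}=\int_0^\infty e^{-s}P_{\sigma s}\,ds$ are Markov and preserve $\pi$. The function $g$ is continuous and strictly positive. For any such operator $Q$ and any bounded $u\ge0$, Jensen's inequality for $(1-x/\varepsilon)_+$ gives

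$$\pi(Qu\le\varepsilon/2)\le2\pi(u<\varepsilon).\tag{2.2}$$

Let $H_t$ be the flow of $\dot x=f(x)$ on $(0,\infty)$. It is linearized by

$$w(x)=\frac{x^{-m}-1}{m}\qquad\big(w(x)=\log(1/x)\text{ if }p=1\big),$$

because $w'f=-w$, so that $w(H_t(x))=e^{-t}w(x)$. The function $w$ is convex and decreasing. On $(0,1]$ we have $1-x\le w(x)$, $1-x\asymp\min\{1,w(x)\}$ and $\varphi_p(x)\asymp(1-x)^2$. Set

$$W=w(g),\qquad \nu(t)=H_t(g)\,\pi.$$

For $r_0\le1$ it follows that

$$\|\nu(t)-\pi\|\asymp\int\min\{1,e^{-t}W\},\qquad D_p(\nu(t))\asymp\int\min\{1,e^{-t}W\}^2.\tag{2.3}$$

### 2.2 Lyapunov functionals and shape–mass scaling

The first lemma is standard; compare Alt and Luckhaus (1983).

**Lemma 2.2 (Chain rule).** *Let $E'(x)=h(x^p)$, where $h$ is nondecreasing and Lipschitz on an interval containing the values of $r^p$. Then $\int E(r)$ is locally absolutely continuous, and*

$$\frac d{dt}\int E(r)=-\frac\alpha p\int h'(r^p)|\nabla r^p|^2+\int E'(r)f(r).$$

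**Proof.** By convexity, $\int[E(r(t+s))-E(r(t))]$ lies between the pairings of $r(t+s)-r(t)$ with $E'(r(t))$ and with $E'(r(t+s))$. After division by $s$, both pairings converge in $L^1_{\rm loc}$ to $\langle\dot r,h(r^p)\rangle$. ∎

The choice $E=(x-1)_+^2$ shows that $r_0\le1$ implies $r\le1$. In that case $y:=\|\mu-\pi\|=1-z$ is nonincreasing. Since $f(x)=1-x-p\varphi_p(x)$,

$$\dot y=-y+pD_p(\mu),\qquad y(0)=\int(1-g).\tag{2.4}$$

The next lemma shows that only the nearly empty region can slow down the decay.

**Lemma 2.3 (Truncated Lyapunov functionals).** *Let $r_0\le1$, $k\in\{1,2\}$ and $\delta\in(0,1)$. Let $E_\delta$ equal $w^k$ on $[\delta,1]$, continued to $[0,\delta]$ by its tangent at $\delta$. Then $\mathcal E=\int E_\delta(r)$ is nonincreasing, and*

$$\dot{\mathcal E}\le-k\mathcal E+kE_\delta(0)\,\pi(r<\delta).$$

**Proof.** Apply Lemma 2.2. We have $E_\delta'f=-kE_\delta$ on $[\delta,1]$ and $E_\delta'f\le0$ on $[0,\delta]$. ∎

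For $p\ne1$, the substitution $v=e^{-t/m}r$, $\tau=e^t-1$ turns (2.1) into the homogeneous equation

$$\partial_\tau v=\Big(\frac\alpha pL-\frac1m\Big)v^p.\tag{2.5}$$

**Lemma 2.4 (Shape–mass scaling).** *If $r$ is a solution and $M>0$, then $H_t(M)\,r(t_M)$ is a solution with datum $Mr_0$, where $e^{t_M}-1=M^m(e^t-1)$. Moreover, $|t_M-t|\le|m\log M|$.*

**Proof.** For $p\ne1$, this is the invariance of (2.5) under $v\mapsto Mv(M^m\tau)$. For $p=1$, substitute $M^{e^{-t}}r(t)$ into (2.1). ∎

## 3 Reduction to the pure Hellinger flow

**Theorem 3.1 (Two-sided estimate for every target).** *Let $p>0$ and $0\ne\mu_0\le\pi$. There are positive constants depending only on $p$ such that, for all $t\ge0$,*

$$c_p\|\nu(t)-\pi\|\le\|\mu(t)-\pi\|\le C_p\|\nu(t)-\pi\|,\tag{3.1}$$

$$D_p(\mu(t))\le C_p'\big(D_p(\nu(t))+e^{-2t}D_p(\mu_0)\big).\tag{3.2}$$

*One can take $c_1=\frac12$ and $C_1=e$.*

Since $W$ is finite, the theorem implies that $\mu(t)\to\pi$ for every target. We prove it separately in the three ranges of $p$, assuming $r_0\le1$ throughout this section.

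### 3.1 Powers $p<1$: positivity is enough

**Proof of Theorem 3.1 for $p<1$.** Apply Lemma 2.2 to $E(x)=-\int_0^x(s^p+\varepsilon)^{-1}ds$. Since $-1/(1-p)\le E\le0$ and $E'f\le0$ on $[0,1]$,

$$\frac\alpha p\int_0^\infty\!\!\int|\nabla\log(r^p+\varepsilon)|^2\,d\pi\,dt\le\frac1{1-p}.$$

The integrand increases as $\varepsilon\downarrow0$. Hence, for almost every $t$, these gradients stay bounded in $L^2$. By the Poincaré inequality on a ball, no ball can meet both $\{r(t)=0\}$ and $\{r(t)>0\}$ in positive measure. Since $z(t)\ge z(0)>0$, we get $r(t)>0$ almost everywhere.

Now $1-x\le w(x)\le(1-x)/(1-p)$, so $E_\delta(0)$ stays bounded as $\delta\downarrow0$. Integrating Lemma 2.3 and passing to this limit gives

$$\int w(r(t))^k\le e^{-kt}\int w(r_0)^k.$$

The case $k=2$ gives (3.2). The case $k=1$ and (2.4) give $y(t)\asymp e^{-t}y(0)$. By (2.3), also $\|\nu(t)-\pi\|\asymp e^{-t}\int(1-g)=e^{-t}y(0)$. ∎

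### 3.2 The KL energy: an integrated Harnack inequality

The difficulty is the lower bound. Transport acts for all time, and we must show that it achieves little more than one unit of time would. We differentiate a norm with a moving exponent, as in Gross (1975). Here the exponent can be chosen so that the gradient terms form a perfect square, and no functional inequality is needed.

**Proposition 3.2 (Integrated Harnack inequality).** *Let $p=1$ and $t>0$. Set $\theta=e^{-t}$ and $g_t=P_{\alpha(1-\theta)}r_0$. Then*

$$\int\Big(\frac{r(t)}{g_t^{\,\theta}}\Big)^{2/(1-\theta)}d\pi\le1.\tag{3.3}$$

**Proof.** First let $r_0\in\varepsilon+C_c^\infty$ with $\varepsilon\le r_0\le1$. Since $f(r)\ge0$, Duhamel's formula gives

$$r(t)\ge P_{\alpha t}r_0.\tag{3.4}$$

Thus $r$ and $g_t$ take values in $[\varepsilon,1]$. Both belong to $W^{1,2}_{\rm loc}(L^2)\cap L^2_{\rm loc}(D(L))$. Both tend to $r_0$ uniformly as $t\downarrow0$, because $Lr_0$ and $f(r)$ are bounded.

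Put $Z=r/g_t^\theta$, $q=2/(1-\theta)$, $\xi=\nabla\log r$ and $\zeta=\theta\nabla\log g_t$. Then $\nabla\log Z=\xi-\zeta$, and

$$\partial_t\log Z=\alpha\Big(\frac{Lr}r-\theta^2\frac{Lg_t}{g_t}\Big)-\log Z.$$

Integration by parts and the identity $q\theta+1=q-1$ give

$$\begin{aligned}\int Z^q\Big(\frac{Lr}r-\theta^2\frac{Lg_t}{g_t}\Big)&=-\int Z^q(\xi-\zeta)\cdot\big[(q-1)\xi-(q\theta+1)\zeta\big]\\&=-(q-1)\int Z^q|\xi-\zeta|^2\le0.\end{aligned}$$

Let $N=\int Z^q$. Since $\dot q<0$, Jensen's inequality yields

$$\dot N\le\Big(\frac{\dot q}q-1\Big)\int Z^q\log Z^q\le\Big(\frac{\dot q}q-1\Big)N\log N.$$

Hence $e^tq^{-1}\log N$ is nonincreasing. Its limit at $t=0$ is zero, because $|q^{-1}\log N|\le\|\log Z\|_\infty\to0$. This proves (3.3) for smooth data. General data follow by $L^1$ approximation, Lemma A.1 and Fatou's lemma. ∎

**Proof of Theorem 3.1 for $p=1$.** Let $I=\int g^\theta$, so that $\|\nu(t)-\pi\|=1-I$. Since $g=P_{\alpha\theta}g_t$, concavity gives $\int g_t^\theta\le I$. The exponent conjugate to $q$ is $q'=2/(1+\theta)\in(1,2)$. By (3.3), Hölder's inequality and $g_t\le1$,

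$$z(t)\le\Big(\int g_t^{\theta q'}\Big)^{1/q'}\le I^{1/2}\le\frac{1+I}2.$$

Thus $y(t)\ge\frac12(1-I)$, which is the lower bound.

For the upper bound, fix $T\ge T_0>0$ and $k\ge1$. The function $E(t,x)=(1-x^{e^{t-T}})^k$ is convex and decreasing in $x\in(0,1]$, and satisfies $\partial_tE+f\partial_xE=0$. For the smooth data above, $\int E(t,r(t))$ is therefore nonincreasing on $[T_0,T]$. With (3.4), this gives

$$\int(1-r(T))^k\le\int\Big(1-(P_{\alpha T_0}r_0)^{e^{T_0-T}}\Big)^k.\tag{3.5}$$

General data again follow by approximation. Take $T_0=1$ and use $1-x^e\le e(1-x)$. For $T\ge1$, the cases $k=1,2$ give the upper bound in (3.1), and (3.2).

For $T\le1$, we have $y(T)\le\int(1-g)\le\int(1-g^{e^{1-T}})\le e\|\nu(T)-\pi\|$. Estimate (3.2) then follows because $\int(1-r)^2$ is nonincreasing. ∎

### 3.3 Powers $p>1$: the resolvent records the arrival time

Let $A=1-\sigma L$ with $\sigma=m\alpha/p$. Then (2.1) reads $m\dot r=r-Ar^p$, because transport and reaction involve the same power of $r$. The potential $\Phi=A^{-1}r$ therefore satisfies $m\dot\Phi=\Phi-r^p$ and $\Phi(0)=g$. Since $0\le\Phi\le1$,

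$$\Phi(t)=\frac1m\int_t^\infty e^{(t-s)/m}r(s)^p\,ds,\qquad \Phi(t)\le e^{t/m}g.\tag{3.6}$$

In particular, $g(x)$ is a Laplace transform of $r(\cdot,x)^p$. If $r(\cdot,x)$ jumped from $0$ to $1$, it would do so at time $m\log(1/g(x))$. We show that this prediction is correct in measure.

**Proposition 3.3 (Measure of the unfilled region).** *There are $t_1,c,C>0$, depending only on $p>1$, such that*

$$\pi\big(r(t)<\tfrac12\big)\ge\tfrac12\pi\big(g\le\tfrac14e^{-t/m}\big)\qquad\text{for }t\ge0,\tag{3.7}$$

$$\pi\big(r(t)<\tfrac12\big)\le C\pi(W>ce^t)\qquad\text{for }t\ge t_1.\tag{3.8}$$

**Proof.** Inequality (3.7) follows from (3.6) and from (2.2) with $Q=A^{-1}$ and $\varepsilon=\frac12$. We prove (3.8) in three steps.

*Step 1: the $p$-th root of the potential is a supersolution.* Equation (2.5) reads $m\partial_\tau v=-Av^p$. The function $\phi=A^{-1}v=e^{-t/m}\Phi$ satisfies $m\partial_\tau\phi=-v^p$ and tends to zero as $\tau\to\infty$. By Lemma A.1, $\tau^{1/m}v$ is nondecreasing. Hence

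$$\phi(\tau)=\frac1m\int_\tau^\infty v(\tau')^p\,d\tau'\ge\frac{v(\tau)^p}m\int_\tau^\infty\Big(\frac\tau{\tau'}\Big)^{p/m}d\tau'=\tau v(\tau)^p.$$

Set $\psi=(\phi+\varepsilon)^{1/p}$ and use the new time $s=\tau^{1/p}$. Then $sv\le\psi$ and $A\psi^p=v+\varepsilon$. Consequently,

$$m\partial_s\psi=-\Big(\frac{sv}\psi\Big)^mv\ge-A\psi^p.\tag{3.9}$$

Here $\psi$ is $C^1$ in time with values in $L^2$, it is bounded above and away from zero, and $\psi^p\in D(L)$.

*Step 2: comparison with the ODE.* The flow of $m\dot x=-x^p$ is $F_s(x)=(x^{-m}+s)^{-1/m}$. It is increasing and concave in $x$, since $F_s'(x)=(1+sx^m)^{-p/m}$.

Fix $S>0$ and a smooth convex nonincreasing function $\eta$. Then $E(s,x)=\eta(F_{S-s}(x))$ is convex and nonincreasing in $x$, and $m\partial_sE=x^p\partial_xE$. By (3.9),

$$m\frac d{ds}\int E(s,\psi)\le\sigma\int\partial_xE(s,\psi)\,L\psi^p=-\sigma p\int\partial_x^2E(s,\psi)\,\psi^m|\nabla\psi|^2\le0.$$

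Choose $S=(e^t-1)^{1/p}$ and let $\varepsilon\downarrow0$. This gives

$$\int\eta\big(e^{-t/(mp)}\Phi(t)^{1/p}\big)\le\int\eta\big(F_S(g^{1/p})\big).$$

By uniform approximation, we may take $\eta(x)=(b-e^{t/(mp)}x)_+$ with $b\in(0,1)$. Since $S\le e^{t/p}$,

$$e^{t/(mp)}F_S(g^{1/p})\ge\big(1+(e^{-t}g^{-m})^{1/p}\big)^{-1/m}.$$

We conclude that

$$\int\big(b-\Phi(t)^{1/p}\big)_+\le\pi\big(g^{-m}>(b^{-m}-1)^pe^t\big).\tag{3.10}$$

*Step 3: from the potential to the density.* Define $t_0$ by $(1-e^{-t_0})^{1/m}=\frac23$, and let $t\ge t_0+1$. The function $(1-e^{-t})^{1/m}r(t)=\tau^{1/m}v$ is nondecreasing. Where $r(t)<\frac12$, we therefore have $r\le\frac34$ throughout $[t-1,t]$. On this set, (3.6) gives

$$\Phi(t-1)\le1-\tfrac14(1-e^{-1/m})=:a^p<1.$$

Apply (3.10) at time $t-1$ with $b=(1+a)/2$. Since $g^{-m}=1+mW$, we obtain

$$\pi\big(r(t)<\tfrac12\big)\le(b-a)^{-1}\pi(1+mW>c'e^t).$$

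Choosing $t_1\ge t_0+1$ with $c'e^{t_1}\ge2$ proves (3.8). ∎

**Proof of Theorem 3.1 for $p>1$.** Use Lemma 2.3 with $\delta=\frac12$, so that $E_\delta(x)\asymp(1-x)^k$. Monotonicity of $\mathcal E$ up to time $t_1$, and (3.8) afterwards, give

$$\int(1-r(t))^k\le Ce^{-kt}\int(1-r_0)^k+C\int_{-\infty}^te^{-k(t-s)}\pi(W>ce^s)\,ds.$$

By Fubini's theorem, the last integral equals $\frac1k\int\min\{1,e^{-t}W/c\}^k$. In view of (2.3), the case $k=2$ gives (3.2). The case $k=1$ gives the upper bound in (3.1), because

$$e^{-t}\int(1-r_0)=e^{-t}\int(1-g)\le\int\min\{1,e^{-t}W\}.$$

For the lower bound, note that $D_p(\mu)\ge\varphi_p(\frac12)\pi(r<\frac12)$. Insert (3.7) into (2.4) and integrate in time:

$$e^ty(t)\ge\int\Big[1-g+c\big(\min\{e^t,(4g)^{-m}\}-1\big)_+\Big].$$

Where $g\ge\frac14$, we have $1-g\ge c'W$. Where $g<\frac14$, we have $1-g\ge\frac34$, so the integrand is at least $c'\min\{e^t,(4g)^{-m}\}$. In both cases it is at least $c''\min\{e^t,W\}$. Now apply (2.3). ∎

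## 4 Exact exponents of entropy decay

### 4.1 A necessary and sufficient condition

For any bounded datum $r_0$, define

$$\gamma=\liminf_{t\to\infty}\Big(-\frac1t\log D_p(\mu(t))\Big),\qquad \kappa=\sup\Big\{s\ge0:\int W_+^s<\infty\Big\}.$$

The number $\kappa$ is determined by the linear problem (1.1). It does not change when $r_0$ is multiplied by a positive constant. For $p<1$, it is infinite.

**Theorem 4.1 (Exact decay exponent).** *For every target and every bounded $r_0\ne0$,*

$$\min\{2,\kappa\}\le\gamma\le\kappa.$$

*The same bounds hold for the exponent of $D_p(\rho(t))$. In particular, convergence is exponential if and only if $\kappa>0$. If $\mu_0\le\pi$ and $\mu_0\ne\pi$, then $\gamma=\min\{2,\kappa\}$.*

**Lemma 4.2.** *If $r_0\le1$ and $\pi(r(t)<\frac12)=O(e^{-st})$, then $\kappa\ge s$.*

**Proof.** For $p<1$ there is nothing to prove, and for $p>1$ the claim follows from (3.7).

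Let $p=1$ and $K>0$. Proposition 3.2 gives $\int Z^2\le1$. On the set where $g_t<e^{-Ke^t}$ and $r(t)\ge\frac12$, we have $Z\ge e^K/2$. This set thus has measure at most $4e^{-2K}$. Applying (2.2) to $g=P_{\alpha\theta}g_t$ yields

$$\pi(W\ge Ke^t+\log2)\le2\pi\big(r(t)<\tfrac12\big)+8e^{-2K}.$$

The choice $K=t^2$ shows that $W$ has all moments of order below $s$. ∎

**Proof of Theorem 4.1.** First let $r_0\le1$. For $0\le s\le2$, we have $\min\{1,e^{-t}W\}^2\le e^{-st}W^s$. Hence (3.2) gives $\gamma\ge\min\{2,\kappa\}$. Lemma 4.2 gives $\gamma\le\kappa$. If $\mu_0\ne\pi$, then (2.4) gives $D_p(\mu)\ge cy^2\ge ce^{-2t}y(0)^2$, so $\gamma\le2$.

For general data, let $M=\max\{1,\|r_0\|_\infty\}$. By Lemma 2.4, the densities of $\mu(t)$ and $\rho(t)$ both have the form $a(t)\tilde r(t_M)$, where $\tilde r$ is a solution with datum $r_0/M\le1$. The factor is $H_t(M)$ for $\mu$ and $1/\tilde z(t_M)$ for $\rho$. In either case $|a(t)-1|\le C(e^{-t}+\tilde y(t_M))\to0$. For large $t$, the entropy therefore lies between

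$$\varphi_p(\tfrac34)\,\pi\big(\tilde r(t_M)<\tfrac12\big)\qquad\text{and}\qquad C\big(e^{-2t}+D_p(\tilde\mu(t_M))\big).$$

Since $t_M-t$ is bounded, the first part and Lemma 4.2 finish the proof. ∎

Substituting $r=zu$ into (2.1) gives $\dot u=z^m\big[\frac\alpha pLu^p+f(u)-u\int f(u)\big]$. Thus the shape solves the spherical HK equation in the time $\int_0^tz^m\,ds$. This time is asymptotic to $t$, so the bounds on the shape exponent also hold for the spherical flow.

**Corollary 4.3 (Independence of parameters).** *For $p=1$, the number $\kappa$ does not depend on $\alpha>0$. For every $p$, all nonzero bounded compactly supported data have the same $\kappa$, and it is the smallest value among nonzero bounded data.*

**Proof.** We may assume $r_0\le1$. Let $p=1$, and write $\kappa(\alpha)$. If $0<s<\kappa(\alpha T_0)$, then (3.5) with $k\ge\max\{2,s\}$ gives $\pi(r(T)<\frac12)=O(e^{-sT})$. By Lemma 4.2, $\kappa(\alpha)\ge\kappa(\alpha T_0)$. Since $\alpha$ and $T_0$ are arbitrary, $\kappa$ is constant.

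Now let $r_0$ have compact support, and let $\tilde r_0$ be any other datum. For $p=1$, we have $r_0\le CP_1\tilde r_0$, hence $g\le CP_{\alpha+1}\tilde r_0$. For $p>1$, choose $C$ with $g\le C\tilde g$ on the support of $r_0$. Testing $A(g-C\tilde g)=r_0-C\tilde r_0$ with $(g-C\tilde g)_+$ gives $g\le C\tilde g$ everywhere. In both cases $\kappa\le\tilde\kappa$. ∎

### 4.2 Tails and barriers

It remains to estimate the linear quantity $g$; this is done in Appendix A. Write $\partial_{\rm rad}V=\nabla V\cdot x/|x|$.

**Corollary 4.4 (Moment criteria).** *Let $r_0\ne0$ be bounded with compact support.*

*(a) For every target, exponential convergence implies that, for some $\varepsilon>0$, $\int|x|^\varepsilon<\infty$ if $p=1$, and $\int e^{\varepsilon|x|}<\infty$ if $p>1$.*

*(b) If $p=1$ and $|\nabla V|\le K(1+|x|)$, then $\kappa=\frac12\sup\{s\ge0:\int|x|^s<\infty\}$.*

*(c) If $p>1$ and $\partial_{\rm rad}V$ is bounded below, then an exponential moment is also sufficient. If $\partial_{\rm rad}V\to b\in[0,\infty)$ as $|x|\to\infty$, then $\log(1/g)\sim\lambda|x|$, where $\lambda>0$ solves $\sigma(\lambda^2+b\lambda)=1$, and*

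$$\kappa=\frac b{m\lambda}=\frac{\alpha b}{2p}\Big(b+\sqrt{b^2+\frac{4p}{(p-1)\alpha}}\Big).$$

For small $b>0$, the distance $\|\nu(t)-\pi\|$ decays with exponent $b/(m\lambda)$, which is strictly increasing in $\sigma$. Theorem 3.1 would therefore be false with any other resolvent parameter in (1.1).

**Example 4.5 (Cauchy target).** Let $\pi$ be the Cauchy distribution, and let $r_0\le1$ have compact support. As $t\to\infty$, the distance $\|\mu(t)-\pi\|$ has exact order $e^{-t}$ for $p<1$, $e^{-t/2}$ for $p=1$, and $1/t$ for $p>1$.

Because its constants are independent of the target, Theorem 3.1 also describes long transients.

**Example 4.6 (A missing mode).** Let $\pi=\frac12\mathcal N(-a,1)+\frac12\mathcal N(a,1)$ and $r_0=\mathbf 1_{\{x<0\}}$. Fix a sufficiently small $\varepsilon>0$, depending only on $p$. As $a\to\infty$, the first time at which $\|\mu(t)-\pi\|\le\varepsilon$ is

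$$O(1)\ \text{ for }p<1,\qquad 2\log a+O(1)\ \text{ for }p=1,\qquad \tfrac{p-1}2a^2+O(a)\ \text{ for }p>1.$$

## Appendix A. Further proofs and technical results

**Lemma A.1 (Well-posedness and monotonicity).** *For $p\ge1$, each bounded datum $r_0\ge0$ has a unique solution. For $p=1$, $r(t)$ depends continuously on $r_0$ in $L^1$. For $p>1$, the function $\tau^{1/m}v(\tau)$ is nondecreasing.*

**Proof.** Let $p=1$. For two solutions, put $u=\int(r-\tilde r)_+$. Kato's inequality, subadditivity of $f$ and Jensen's inequality give

$$\dot u\le\int f\big((r-\tilde r)_+\big)\le f(u).$$

Hence $u(t)\le u(0)^{e^{-t}}$, which proves uniqueness and continuous dependence. For data bounded away from zero, $f$ is Lipschitz on an invariant interval, and existence is standard. General data are reached as limits of $r_0+\varepsilon$. Lemma 2.2 with $E=x^2$ supplies the gradient bound.

Let $p>1$. We use the following theorem (Brézis, 1973). A proper convex lower semicontinuous functional $J$ on a Hilbert space has a unique $W^{1,2}_{\rm loc}$ gradient flow from each point of its domain. This flow is the limit of the implicit Euler scheme, and $J$ is continuous along it.

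Take the space $(H^1)^*$ with Riesz map $A$, and $J(v)=\frac1{m(p+1)}\int|v|^{p+1}$. The gradient-flow equation is $m\partial_\tau v=-A(|v|^mv)$. Weak continuity and continuity of $J$ give continuity in $L^{p+1}$.

The Euler step preserves order: test the difference of two steps with $(|v_1|^mv_1-|v_2|^mv_2)_+$. Hence the flow preserves order, and comparison with constants gives $0\le v\le\|r_0\|_\infty(1+\|r_0\|_\infty^m\tau)^{-1/m}$. This proves existence and uniqueness. For $M\ge1$, comparison also gives $Mv(M^m\tau)\ge v(\tau)$. This is the stated monotonicity, by the argument of Bénilan and Crandall (1981). ∎

**Proof of Corollary 4.4.** (a) The Davies–Gaffney inequality (Davies, 1992) states that

$$\int\mathbf 1_BP_s\mathbf 1_{B'}\le\sqrt{\pi(B)\pi(B')}\,e^{-\operatorname{dist}(B,B')^2/(4s)}.$$

Let $j=2$ for $p=1$, and $j=1$ for $p>1$. Using the integral formula for the resolvent when $p>1$, we get $\int_{|x|>R}g\le e^{-2cR^j}$ for large $R$. By Markov's inequality,

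$$\pi(|x|>R)\le\pi\big(\log(1/g)>cR^j\big)+e^{-cR^j}.\tag{A.1}$$

With Theorem 4.1, this proves (a). It also proves the inequality "$\le$" in (b).

(b) It suffices to show that $W\le C(1+|x|^2)$. Let $s=\alpha/2$, and let $B$ be the unit ball. Since $P_sr_0\ge c\mathbf 1_B$, we have $g(x)\ge c\,\mathbb P_x(X_s\in B)$, where $X$ is the diffusion generated by $L$.

Let $\mathbb Q$ be the law on $[0,s]$ of $Y_u=(1-u/s)x+\sqrt2\,\omega_u$, with $\omega$ a Brownian motion. The probability $c_0>0$ that $Y_s\in B$ is independent of $x$. Girsanov's theorem gives

$$\mathrm{KL}(\mathbb Q|\mathbb P_x)=\frac14\mathbb E\int_0^s|\nabla V(Y_u)-x/s|^2\,du\le C(1+|x|^2).$$

The entropy inequality $c_0\log(1/\mathbb P_x(X_s\in B))\le\mathrm{KL}(\mathbb Q|\mathbb P_x)+\log2$ proves the claim.

(c) For $u=e^{-\ell|x|}\in H^1$ with $\ell>0$, and $x\ne0$,

$$Au=\Big[1-\sigma\Big(\ell^2+\ell\,\partial_{\rm rad}V-\frac{\ell(d-1)}{|x|}\Big)\Big]u.$$

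If $\sigma(\ell^2+\ell\liminf\partial_{\rm rad}V)>1$, then $Au\le0$ outside a ball. Choose $c$ with $cu\le g$ on that ball. Testing with $(cu-g)_+$ gives $g\ge cu$ everywhere. This proves sufficiency.

Likewise, $\sigma(\ell^2+\ell\limsup\partial_{\rm rad}V)<1$ gives $g\le Cu$, on taking the ball to contain the support of $r_0$. If $\partial_{\rm rad}V\to b$, let $\ell\to\lambda$ from both sides. Since $V(x)/|x|\to b$, the formula for $\kappa$ follows. ∎

**Proof for Example 4.5.** Use (2.3), (3.1) and $\pi(|x|>R)\asymp1/R$. For $p<1$, $W$ is bounded. For $p=1$, (A.1) and $W\le C(1+|x|^2)$ give $\pi(W>R)\asymp R^{-1/2}$. For $p>1$, part (c) with $b=0$ gives $\pi(W>R)\asymp1/\log R$. ∎

**Proof for Example 4.6.** For $p<1$, use $W\le1/(1-p)$. For $p\ge1$, write $g=\mathbb E\,P_Sr_0$, where $S=\alpha$ if $p=1$, and $S$ is exponential with mean $\sigma$ if $p>1$. With $\chi=\min\{1,(1-x)_+\}$,

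$$\int_{x>1}P_sr_0\le\int(1-\chi)P_s\chi\le\int\chi(1-\chi)+s\int|\chi'|^2\le(1+s)\pi([0,1]).$$

Since $\pi([0,1])\le e^{-(a-1)^2/2}$, Markov's inequality gives $\log(1/g)\ge a^2/2-Ca$ on a set of measure at least $\frac14$.

Conversely, the drift satisfies $-V'=a\tanh(ax)-x\le a-x$. Comparison with the Ornstein–Uhlenbeck process gives

$$P_sr_0(x)\ge\mathbb P\Big(\mathcal N\big(a+(x-a)e^{-s},\,1-e^{-2s}\big)<0\Big).$$

Let $x\le2a$. For $p=1$, this yields $\log(1/g)\le Ca^2$. For $p>1$, restrict to the event $S\ge\log a$, which has probability $a^{-1/\sigma}$. This yields $\log(1/g)\le a^2/2+Ca$. Since $\pi(x>2a)\to0$, the claim follows from (2.3) and (3.1). ∎

## References

H. W. Alt and S. Luckhaus. Quasilinear elliptic-parabolic differential equations. *Math. Z.* 183, 1983.

P. Bénilan and M. G. Crandall. Regularizing effects of homogeneous evolution equations. In *Contributions to Analysis and Geometry*, Johns Hopkins University Press, 1981.

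M. Bonforte and J. L. Vázquez. A priori estimates for fractional nonlinear degenerate diffusion equations on bounded domains. *Arch. Ration. Mech. Anal.* 218, 2015.

H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

L. Chizat, G. Peyré, B. Schmitzer, and F.-X. Vialard. An interpolating distance between optimal transport and Fisher–Rao metrics. *Found. Comput. Math.* 18, 2018.

F. R. Crucinio and S. Pathiraja. An operator splitting analysis of Wasserstein–Fisher–Rao gradient flows. arXiv:2511.18060, 2025.

F. R. Crucinio and S. Pathiraja. Preservation of log-concavity and convergence of Wasserstein–Fisher–Rao gradient flows. arXiv:2609.18118, 2026.

E. B. Davies. Heat kernel bounds, conservation of probability and the Feller property. *J. Anal. Math.* 58, 1992.

J. I. Díaz and S. Kamin. Convergence to travelling waves for quasilinear Fisher–KPP type equations. *J. Math. Anal. Appl.* 390, 2012.

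C. Domingo-Enrich and A.-A. Pooladian. An explicit expansion of the Kullback–Leibler divergence along its Fisher–Rao gradient flow. arXiv:2302.12229, 2023.

C. Duan, J. Hertrich, and G. Steidl. Neural sampling with reweighted normalizing flows via the Wasserstein–Fisher–Rao JKO scheme. arXiv:2610.10278, 2026.

L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.

M. E. Gurtin and R. C. MacCamy. On the diffusion of biological populations. *Math. Biosci.* 33, 1977.

S. Kamin and P. Rosenau. Emergence of waves in a nonlinear convection-reaction-diffusion equation. *Adv. Nonlinear Stud.* 4, 2004.

S. Kondratyev, L. Monsaingeon, and D. Vorotnikov. A new optimal transport distance on the space of finite Radon measures. *Adv. Differential Equations* 21, 2016.

S. Kondratyev and D. Vorotnikov. Convex Sobolev inequalities related to unbalanced optimal transport. *J. Differential Equations* 268, 2020.

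M. Liero, A. Mielke, and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.* 211, 2018.

M. Liero, A. Mielke, O. Tse, and J.-J. Zhu. Evolution of Gaussians in the Hellinger–Kantorovich–Boltzmann gradient flow. arXiv:2504.20400, 2025.

Y. Lu, J. Lu, and J. Nolen. Accelerating Langevin sampling with birth-death. arXiv:1905.09863, 2019.

Y. Lu, D. Slepčev, and L. Wang. Birth–death dynamics for sampling: global convergence, approximations and their asymptotics. *Nonlinearity* 36, 2023.

A. Mielke and J.-J. Zhu. Hellinger–Kantorovich gradient flows: global exponential decay of entropy functionals. arXiv:2501.17049, 2025.

F. Otto. The geometry of dissipative evolution equations: the porous medium equation. *Comm. Partial Differential Equations* 26, 2001.

M. Pierre. Uniqueness of the solutions of $u_t-\Delta\varphi(u)=0$ with initial datum a measure. *Nonlinear Anal.* 6, 1982.
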